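# Hypergraph Representation Learning When the Latent Dimension Exceeds the Hyperlink Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperlinks often contain only a handful of nodes, whereas node embeddings often have many coordinates. Recovery theory for logistic embedding models does not reach this regime. Fixed-effect guarantees need hyperlinks larger than the latent dimension, and random-effect guarantees hold that dimension fixed. We show that hyperlink size need not limit the latent dimension. Suppose that $n$ node embeddings are sampled from an unknown nondegenerate sub-Gaussian law in dimension $d$, which may be as large as $n^{1-o(1)}$. Let the hyperlink random effects follow an arbitrary unknown law of bounded norm. For every fixed accuracy $\varepsilon$, we recover the embeddings and degree parameters in polynomial time from $n^{1+o(1)}d^{\operatorname{polylog}(1/\varepsilon)}$ hyperlinks, even when the mean hyperlink size is bounded. The estimator needs no initialization and never fits the random-effect distribution. Two lower bounds complement this result. The exponent of $d$ must in general diverge as $\varepsilon\to0$. Without the sub-Gaussian condition, hyperlinks of mean size $k$ can require a sample size exponential in $d/k$.

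## 1 Introduction

A hypergraph records which entities appear together, such as the ingredients of a recipe or the diagnoses of a patient. In the embedding model of Wu et al. (2024), node $i$ joins hyperlink $j$ with log-odds $\alpha_i+f_j^\top z_i$, plus a common sparsity offset, where $z_i,f_j\in\mathbb R^d$. Li et al. (2026) treat $f_j$ as a random effect with a categorical, Gaussian-mixture, or score-based distribution. In their experiments this helps most when little is observed about an individual hyperlink. We ask how little a hyperlink can reveal before the node embeddings become unrecoverable. The critical regime is $k\ll d$, where $k$ is the mean hyperlink size.

Three obstacles arise in this regime. First, $f_j$ cannot be estimated, so arguments based on fitted hyperlink embeddings or Laplace approximation are unavailable. Second, learning an arbitrary distribution on $\mathbb R^d$ takes exponentially many observations. Third, the unconstrained likelihood is uninformative. Suppose every hyperlink $e_j$ has at most $s$ members and $d=2s+1$. Take $z_i=(1,i,\ldots,i^{2s})$, and let $f_j$ be a large multiple of the coefficient vector of $\frac12-\prod_{l\in e_j}(X-l)^2$. These embeddings ignore the data, yet fit every hyperlink with probability tending to one. This is a classical sign-rank construction (Alon et al., 1985; Chanpuriya et al., 2020).

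We show that recovery is nevertheless possible in polynomial time, with $k$ bounded and $d$ almost as large as $n$. Sparse hyperlinks give unbiased estimates of all low-degree moments of an unobserved *dense* hyperlink. The log-odds of a node can then be approximated by a polynomial in that dense hyperlink, of degree independent of $d$. We learn this polynomial by convex optimization.

### 1.1 Related work

**Fixed hyperlink effects.** Wu et al. (2024) prove consistency and asymptotic normality when hyperlink sizes diverge. Bounds for one-bit matrix completion allow growing rank, but are informative only when the number of observations per row exceeds the rank (Davenport et al., 2014).

**Random hyperlink effects.** Li et al. (2026) prove consistency of the global marginal likelihood maximizer for fixed $d$ and a finite-dimensional prior family, assuming identification and a likelihood gap. Cui and Xu (2026) allow an unspecified sub-Gaussian latent law and obtain asymptotic normality. Their latent dimension is fixed and their observations are dense.

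**Recovering one factor of a matrix.** Cai et al. (2021) and Cao et al. (2023) recover the column factors of a low-rank matrix with very few observed entries per row. These are the closest results in spirit, and our first step uses the diagonal deletion studied by Cai et al. Their observations are linear in the factors, so the second-moment matrix has the desired column space. A logistic link destroys this property. Li et al. (2015) learn an arbitrary mixture of discrete distributions lying in a $d$-dimensional linear subspace. They use $(d/\varepsilon)^{O(d)}$ documents of length polynomial in $d/\varepsilon$.

**Polynomial methods.** Our moment estimator is related to the extrapolation of Good and Toulmin (1956). Correcting a loss for noisy inputs goes back to Stefanski (1989) and Nakamura (1990); see Cesa-Bianchi et al. (2011) for stochastic gradients. Our loss is a polynomial version of the matching loss of Auer et al. (1995). The lower bounds use moment matching, as in Wu and Yang (2016).

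### 1.2 Contribution and organization of the paper

We make three contributions. First, we give what is, to our knowledge, the first recovery guarantee for logistic hypergraph embeddings with growing dimension, bounded mean hyperlink size, and a nonparametric random-effect law. Second, we prove that the mean map of the model has an approximate polynomial inverse whose degree is independent of dimension and polylogarithmic in the accuracy. Third, we show that neither the accuracy-dependent exponent nor the tail condition on the nodes can be removed.

Section 2 states the model and the main theorem. Section 3 describes the estimator, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Representation Recovery with Arbitrary Hyperlink Random Effects

Let $v_1,\ldots,v_m\in\{0,1\}^n$ be the incidence vectors of the hyperlinks. Node $i$ has parameters $(x_i,a_i)\in\mathbb R^d\times\mathbb R$, and hyperlink $j$ has random effect $u_j\in\mathbb R^d$. Given these, the entries are independent, with

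$$
\mathbb P(v_{ji}=1)=\rho\,h\{\theta_i(u_j)\},\qquad \theta_i(u)=a_i+x_i^\top u,\qquad h(t)=\frac{e^t}{1+\tau e^t}. \tag{1}
$$

The numbers $1/n\le\rho\le\tau\le1$ are known. The choice $\tau=\rho$ is the logistic model with sparsity offset $\log\rho$. The choice $\tau=1$ is the dense logistic model in which each membership is recorded with probability $\rho$. Both reduce to the model of Li et al. (2026) when $\rho=1$.

**Assumption 2.1 (Nodes).** The pairs $(x_i,a_i)$ are independent copies of a pair $(x,a)$ with unknown law. For a constant $L\ge2$ and every unit vector $b$,

$$
|a|\le L,\qquad \mathbb E(x^\top b)^2\ge L^{-2},\qquad \mathbb E\exp\{(x^\top b)^2/L^2\}\le2 .
$$

**Assumption 2.2 (Random effects).** The $u_j$ are independent copies of a vector $u$ with unknown law, and are independent of the nodes. They satisfy $\mathbb E\|u\|^4\le1$ and $\mathbb P(\|u\|>1)\le n^{-\log n}$.

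The mean hyperlink size is then of order $k=n\rho$, and the mean node degree is of order $m\rho$.

Assumption 2.2 admits every law on the unit ball, and any other fixed radius can be absorbed into $L$. For $d\ge\log^2n$, it also admits $u=T(g)/(4\sqrt d)$, where $g\sim\mathcal N(0,I_d)$, $T$ is 1-Lipschitz, and $\|T(0)\|\le\sqrt d$. Arbitrary mixtures of such laws are allowed. After rescaling, this covers Gaussian mixtures with any number of components and diffusion priors with Lipschitz sampling maps.

The model is invariant under affine changes of $u$. Following Li et al. (2026), we estimate the parameters that correspond to a centered random effect with identity covariance:

$$
z_i=\operatorname{Cov}(u)^{1/2}x_i,\qquad \alpha_i=a_i+x_i^\top\mathbb Eu .
$$

Let $Z$ have rows $z_i^\top$. With $O$ ranging over orthogonal matrices, define

$$
\mathrm{Err}_Z=\min_O\frac{\|\widehat ZO-Z\|_F}{\sqrt n},\qquad \mathrm{Err}_\alpha=\frac{\|\widehat\alpha-\alpha\|}{\sqrt n}.
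$$

When $\operatorname{tr}\operatorname{Cov}(u)$ is of order one, so is $\|Z\|_F/\sqrt n$, and $\mathrm{Err}_Z$ is a relative error. Write $\omega_n=\exp\sqrt{\log n}=n^{o(1)}$.

**Theorem 2.3 (Recovery in high dimension).** *There are an absolute constant $A$ and a constant $C_L$, depending only on $L$, with the following property. Let $0<\varepsilon\le1/2$ and $\kappa=C_L\log^A(1/\varepsilon)$. Suppose Assumptions 2.1 and 2.2 hold, and*

$$
n\ge d\,\omega_n^{\kappa},\qquad m\rho\ge(d\,\omega_n)^{\kappa}. \tag{2}
$$

*Then Algorithm 1 satisfies*

$$
\mathbb P(\mathrm{Err}_Z+\mathrm{Err}_\alpha>\varepsilon)\le\varepsilon .
$$

*It uses at most $n^3(d\omega_n)^\kappa$ arithmetic operations, counting an eigendecomposition at cubic cost.*

For example, take $\rho=1/n$ and $d=\lfloor n^{0.99}\rfloor$. Hyperlinks have bounded mean size, yet polynomially many of them give any fixed accuracy. If instead $d=n^{o(1)}$, then $n^{1+\gamma}$ such hyperlinks give consistency for every fixed $\gamma>0$. No identification condition or eigenvalue gap is assumed.

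## 3 Estimation through a Virtual Dense Hyperlink

**Unbiased dense moments.** Fix a cap $M$ and put $\bar h=\min(h,M)$. We will choose $M=n^{o(1)}$ so that replacing $h$ by $\bar h$ in (1) leaves the sample unchanged with high probability. Given $u$ and the nodes, let $w\in\{0,M\}^n$ have independent coordinates with means $\bar h\{\theta_i(u)\}$. This virtual hyperlink has about $n/M$ members, many more than $d$.

For a polynomial $F(w)$, use the identities $w_i^2=Mw_i$ to make it multilinear, and then substitute $v/\rho$ for $w$. Call the result $F^\sharp(v)$. In the capped model, conditional independence gives

$$
\mathbb E\{F^\sharp(v)\mid u,\text{nodes}\}=\mathbb E\{F(w)\mid u,\text{nodes}\}. \tag{3}
$$

**A convex polynomial loss.** To use (3), we need a polynomial loss. Put $K=6L$, and call a real random variable $\theta$ *light* if $\mathbb E\exp(\theta^2/K^2)\le2$. In the next two lemmas, $\delta>0$ is smaller than a constant depending only on $L$.

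**Lemma 3.1 (Increasing polynomial link).** *There is an explicit polynomial $\phi$ of degree at most $C_L\log^2(1/\delta)$ such that $\phi'\ge\sqrt\delta$ on $\mathbb R$ and, for every light $\theta$,*

$$
\|\phi(\theta)-h(\theta)\|_{L^2}+\|\phi'(\theta)-h'(\theta)\|_{L^2}\le\delta .
$$

With $\Phi(t)=\int_0^t\phi$, we fit a prediction $t$ of $\theta_i(u)$ under the convex loss $\Phi(t)-w_it$.

**A polynomial decoder.** The average of $x_iw_i$ over many nodes is close to

$$
\mu(u)=\mathbb E_{x,a}\{x\,h(a+x^\top u)\}.
$$

The main structural fact is that this map can be inverted at a degree that does not grow with $d$.

**Lemma 3.2 (Dimension-free inversion).** *There is a polynomial map $\Psi:\mathbb R^d\to\mathbb R^d$ of degree at most $r=\lceil C_L\log^7(1/\delta)\rceil$ such that $\|\Psi\{\mu(u)\}-u\|\le\delta$ whenever $\|u\|\le1$.*

The map $\Psi$ is unknown, and the algorithm uses only its degree bound. For a sufficiently small constant $c_L$, set

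$$
\delta=c_L\varepsilon^6,\quad q=r\deg\Phi,\quad M=\omega_n^{q^2},\quad D=\lceil dM^{5q}\rceil,\quad m_0=\lceil D^{8q^2}/\rho\rceil. \tag{4}
$$

**Algorithm 1: Polynomial recovery of node embeddings**

*Input:* the hyperlinks and $d,\rho,\tau,L,\varepsilon$. *Output:* $\widehat Z,\widehat\alpha$.

1. Split the nodes into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Take three disjoint batches of $m_0$ hyperlinks.

2. For each half $V$, restrict batch 1 to $V$ and compute
$$
\widehat S=\frac1{m_0\rho^2}\sum_j\{v_jv_j^\top-\operatorname{diag}(v_j)\}.
$$
Let $U$ contain orthonormal eigenvectors for its $D$ largest eigenvalues. Obtain $U^\circ$ by zeroing the rows of norm greater than $D/\sqrt n$. Put $y_V(w)=n^{-1/2}U^{\circ\top}w_V$, and let $\psi_V(w)$ list the monomials of degree at most $r$ in $y_V(w)$.

3. For each node $i$, let $V$ be the half not containing it. Run projected stochastic gradient descent on $\{\|\beta\|\le D^{2q}\}$, starting at zero. Make one pass through batch 2, with step size $D^{2q}\{\rho/(D^{7q^2}m_0)\}^{1/2}$ and gradients
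$$
G_j(\beta)=\big[\{\phi(\beta^\top\psi_V)-w_i\}\psi_V\big]^\sharp(v_j).
$$
Let $\widehat\beta_i$ be the average iterate, and put $\widehat\theta_i(w)=\widehat\beta_i^\top\psi_V(w)$.

4. Stack the two monomial vectors as $\psi$, and write $\widehat\theta=\widehat B\psi$. Let $\widehat\nu$ and $\widehat Q$ be the batch-3 averages of $\psi^\sharp$ and $(\psi\psi^\top)^\sharp$. Let $\widehat\Sigma$ be the positive semidefinite part of $\widehat Q-\widehat\nu\widehat\nu^\top$.

5. Return $\widehat\alpha=\widehat B\widehat\nu$ and an $n\times d$ matrix $\widehat Z$ such that $\widehat Z\widehat Z^\top$ is the rank-$d$ spectral truncation of $\widehat B\widehat\Sigma\widehat B^\top$.

## 4 Limits of Recovery

Both results below hold even if the $x_i$ are revealed to the estimator.

### 4.1 The exponent must grow with the accuracy

**Theorem 4.1.** *Let $\tau=1$, $\rho=1/n$, $n=d^2$, $a=0$, and $x\sim\mathcal N(0,I_d)$. For every integer $J\ge1$, there is $\varepsilon_J>0$ such that the following holds for all large $d$. There are two random-effect laws on the unit ball such that every estimator using $m\le d^J$ hyperlinks has $\mathbb P(\mathrm{Err}_Z\ge\varepsilon_J)\ge1/3$ under one of them.*

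These nodes satisfy Assumption 2.1 with $L=2$. Hence Theorem 2.3 is false with an exponent independent of $\varepsilon$, regardless of computational cost.

### 4.2 Bounded embeddings are not enough

Let $\mathbf e_1,\ldots,\mathbf e_d$ be the coordinate vectors. The next design places the nodes in $d$ communities.

**Theorem 4.2.** *There are absolute constants $c>0$ and $R\ge1$ such that the following holds for all large $n$. Let $\tau=\rho$ and $a=0$, and let $x$ be uniform on $\{R\sqrt d\,\mathbf e_1,\ldots,R\sqrt d\,\mathbf e_d\}$. Suppose*

$$
\max(\log^3n,\;k/c)\le d\le n/\log^2n .
$$

*There are two laws satisfying Assumption 2.2, both with $\|z_i\|,|\alpha_i|\le R$, such that every estimator using*

$$
m\le d^{-1}\exp(cd/k)
$$

*hyperlinks has $\mathbb P(\mathrm{Err}_Z\ge c)\ge1/3$ under one of them. If also $d\ge8\sqrt{nk}$, this holds for every $m$.*

Here $\mathbb Exx^\top=R^2I_d$, so only the sub-Gaussian part of Assumption 2.1 fails. The shape of the node distribution can therefore decide between polynomial and exponential sample complexity.

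## 5 Conclusion

With hyperlink random effects, node embeddings of nearly linear dimension can be recovered from hyperlinks of bounded mean size. This requires neither estimating individual random effects nor specifying their distribution.

The results have several limitations. The proof gives $A=45$, so the algorithm establishes tractability but is not practical as tuned. The optimal exponent diverges and is at most polylogarithmic in $1/\varepsilon$, but its order remains open. The nodes must be sampled independently of the random effects, and heavy-tailed random-effect norms are not covered. Finally, the lower bounds concern the normalized embedding, and recovering only its column space may be easier.

## A Theoretical Analysis of the Estimator

In this appendix, $C,c>0$ depend only on $L$ and may change between occurrences. We write $B_t$ for the centered ball of radius $t$ in $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean or operator norm. A light variable satisfies $\|\theta\|_{L^p}\le K\sqrt p$ for $p\ge2$. For each $u\in B_4$, the variable $a+x^\top u$ is light.

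We use two standard facts. First, Bernstein's growth inequality implies that a scalar- or vector-valued polynomial $F$ of degree at most $s$ in one variable satisfies

$$
\|F(\zeta)\|\le(1+2|\zeta|)^s\max_{t\in[-1,1]}\|F(t)\|,\qquad\zeta\in\mathbb C. \tag{A.1}
$$

Second, the Bures distance $\mathfrak b$ is a metric on positive semidefinite matrices. For matrices $Y,Y'$ of equal shape, $\mathfrak b(YY^\top,Y'Y'^\top)=\min_O\|YO-Y'\|_F$. For square-integrable random vectors,

$$
\|\mathbb E\xi-\mathbb E\xi'\|^2+\mathfrak b(\operatorname{Cov}\xi,\operatorname{Cov}\xi')^2\le\mathbb E\|\xi-\xi'\|^2 \tag{A.2}
$$

(Gelbrich, 1990; Bhatia et al., 2019).

### A.1 Proof of Lemma 3.1

Write $h'=g^2$, where $g(t)=e^{t/2}\chi(t)$ and $\chi(t)=(1+\tau e^t)^{-1}$. On the strip $|\operatorname{Im}t|\le\pi/2$, the function $\chi$ is analytic and bounded by one.

Let $s$ be a large integer and $b=24K\sqrt s$. Let $\chi_s$ be the degree-$s$ Chebyshev interpolant of $\chi$ on $[-b,b]$. The strip contains the Bernstein ellipse of this interval with parameter $1+1/b$. By Trefethen (2013, Theorem 8.2),

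$$
\max_{[-b,b]}|\chi_s-\chi|\le4b(1+1/b)^{-s}\le e^{-c\sqrt s}.
$$

Outside the interval, (A.1) gives $|\chi_s(t)-\chi(t)|\le3(3|t|/b)^s$. For light $\theta$, we have $\|(3|\theta|/b)^s\|_{L^{16}}\le2^{-s}$.

Let $T_s$ be the degree-$s$ Taylor polynomial of $e^{t/2}$. Its error is at most $e^{|t|}|t|^{s+1}/(s+1)!$. For large $s$, this is at most $2^{-s}$, both in $L^{16}$ at a light variable and uniformly on $|t|\le s^{1/3}$. Put $g_s=T_s\chi_s$. These bounds and Hölder's inequality give

$$
\|(g_s-g)(\theta)\|_{L^8}\le e^{-c\sqrt s},\qquad \max_{|t|\le s^{1/3}}|g_s(t)-g(t)|\le e^{-c\sqrt s}.
$$

Define $\phi$ by

$$
\phi(0)=h(0),\qquad \phi'(t)=g_s(t)^2+(t/s^{1/3})^{2\lceil\sqrt s\rceil}.
$$

Since $g(t)\ge e^{-|t|/2}/2$, the first term is at least $e^{-s^{1/3}}/16$ when $|t|\le s^{1/3}$. Elsewhere the second term is at least one. Thus $\phi'\ge e^{-s^{1/3}}/16$ on $\mathbb R$.

At a light variable, the second term has $L^4$ norm at most $(Cs^{-1/12})^{2\lceil\sqrt s\rceil}$. Hence $\|(\phi'-h')(\theta)\|_{L^4}\le e^{-c\sqrt s}$. Also

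$$
(\phi-h)(\theta)=\int_0^1\theta\,(\phi'-h')(t\theta)\,dt ,
$$

and each $t\theta$ is light. Therefore $\|(\phi-h)(\theta)\|_{L^2}\le Ce^{-c\sqrt s}$.

Take $s=\lceil C\log^2(1/\delta)\rceil$. For small $\delta$, we have $e^{-s^{1/3}}/16\ge\sqrt\delta$. Since $\deg\phi\le4s+1$, the lemma follows. ∎

### A.2 Proof of Lemma 3.2

**The mean map.** We have $\nabla\mu(u)=\mathbb E\{xx^\top h'(a+x^\top u)\}$ and $e^{-|t|}/4\le h'(t)\le e^t$. For a unit vector $b$, Cauchy–Schwarz gives

$$
L^{-4}\le\mathbb E\{(x^\top b)^2h'\}\;\mathbb E\{(x^\top b)^2/h'\}.
$$

Both factors are at most $C$ on $B_4$. Hence, for some $\lambda=\lambda(L)\in(0,1/2]$,

$$
\|\mu\|\le C,\qquad 2\lambda I\preceq\nabla\mu\preceq(2\lambda)^{-1}I\quad\text{on }B_4 .
$$

We record a consequence for later use:

$$
\mu(B_1)\supseteq\mu(0)+B_\lambda. \tag{A.3}
$$

Indeed, if $\|p-\mu(0)\|\le\lambda$, then $u^\top\{\mu(u)-p\}\ge\lambda$ on the unit sphere. The convex function with gradient $\mu-p$ therefore attains its minimum over $B_1$ in the interior.

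Let $\mu_\eta(u)=\mathbb E\{x\,\phi(a+x^\top u)\}$, with $\phi$ from Lemma 3.1 at accuracy $\eta$. This polynomial map has degree at most $C\log^2(1/\eta)$. For small $\eta$, Cauchy–Schwarz gives

$$
\|\mu_\eta-\mu\|\le C\eta,\qquad\lambda I\preceq\nabla\mu_\eta\preceq\lambda^{-1}I\quad\text{on }B_4. \tag{A.4}
$$

Let $r(\delta)$ be the least degree of a polynomial inverse with error at most $\delta$ on $\mu(B_1)$.

**A crude inverse.** Set $u_0=0$ and $u_{t+1}=u_t-\lambda\{\mu_\eta(u_t)-p\}$. Each iterate is a polynomial in $p$. If $p=\mu(u)$ with $u\in B_1$, then (A.4) gives

$$
\|u_{t+1}-u\|\le(1-\lambda^2)\|u_t-u\|+C\eta .
$$

By induction the iterates stay within distance one of $u$. Taking $\eta=c\delta$ and $C\log(1/\delta)$ steps yields

$$
r(\delta)\le\exp\{C\log(1/\delta)\log\log(1/\delta)\}. \tag{A.5}
$$

**Refining an inverse.** Let $\eta=c\delta$, and let $s=\lceil C\log^2(1/\delta)\rceil$ bound the degree of $\mu_\eta$. We claim that

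$$
r(\delta)\le2s^3\,r(s^{-3}). \tag{A.6}
$$

Let $\Psi_0$ be an inverse of degree $r_0=r(s^{-3})$. For $p=\mu(u)$ with $u\in B_1$, put $u_0=\Psi_0(p)$ and $b=p-\mu_\eta(u_0)$. Then $u_0\in B_2$ and $\|b\|\le Cs^{-3}$.

Consider a complex vector $\Delta$ with $\|\Delta\|\le1/s$. Apply (A.1) on the real line through $u_0+\operatorname{Re}\Delta$ in the unit direction of $\operatorname{Im}\Delta$. This gives $\|\mu_\eta(u_0+\Delta)\|\le C(1+2/s)^s\le C$. Cauchy's estimates then give

$$
\|\nabla\mu_\eta(u_0+\Delta)-\nabla\mu_\eta(u_0)\|\le Cs^2\|\Delta\|\qquad\text{for }\|\Delta\|\le1/(2s).
$$

Consequently,

$$
G(\Delta)=\Delta-\lambda\{\mu_\eta(u_0+\Delta)-\mu_\eta(u_0)\}
$$

is a $(1-\lambda^2/2)$-contraction on a complex ball of radius $cs^{-2}$, and $G(0)=0$.

Define $\Delta_0(\zeta)=0$ and $\Delta_{t+1}(\zeta)=G\{\Delta_t(\zeta)\}+\lambda\zeta b$. For $|\zeta|\le2$ and large $s$, all iterates stay in this ball, because $\|b\|\le Cs^{-3}$. The point $u-u_0$ also lies in the ball, and the iteration at $\zeta=1$ moves it by at most $C\eta$. Thus

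$$
\|u_0+\Delta_s(1)-u\|\le(1-\lambda^2/2)^s+C\eta .
$$

Write $\Delta_t(\zeta)=\sum_{j\ge1}\Delta_{t,j}\zeta^j$. Cauchy's estimate on $|\zeta|=2$ gives $\|\Delta_{s,j}\|\le2^{-j}$. Hence

$$
\Psi(p)=u_0+\sum_{j=1}^s\Delta_{s,j}
$$

has error at most $\delta$.

It remains to bound its degree. As a polynomial in $(u_0,b)$, the coefficient $\Delta_{t,j}$ is homogeneous of degree $j$ in $b$ and has degree at most $jts$ in $u_0$. To see this inductively, consider the coefficient of $\zeta^j$ in $G(\Delta_t)$. Each of its terms multiplies a polynomial of degree at most $s$ in $u_0$ by coordinates of $\Delta_{t,j_1},\ldots,\Delta_{t,j_l}$, where $j_1+\cdots+j_l=j$. Its degree in $u_0$ is at most $s+jts\le j(t+1)s$.

The degrees of $u_0$ and $b$ in $p$ are at most $r_0$ and $sr_0$. Therefore $\deg\Psi\le(s^3+s^2)r_0$, proving (A.6).

**Conclusion.** Apply (A.6) again at accuracy $s^{-3}$, with parameter $s_1\le C\{\log\log(1/\delta)\}^2$, and then use (A.5). For small $\delta$,

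$$
r(s^{-3})\le2s_1^3\exp(C\log s_1\log\log s_1)\le\log(1/\delta).
$$

Thus $r(\delta)\le C\log^7(1/\delta)$. ∎

### A.3 Proof of Theorem 2.3

The parameters in (4) satisfy $\log(1/\delta)\le q\le C\log^9(1/\delta)$. Choose $A=45$ and $C_L$ so that $\kappa\ge50q^5$. Then (2) implies

$$
D\le n/3,\qquad 3m_0\le\min(m,n^{8q^2+1}),\qquad\sqrt{\log n}\ge\kappa .
$$

By taking $c_L$ small, we may assume that $q$ exceeds any required constant. The cap $M$ then exceeds $\log n$, $q$, $1/\delta$, and every fixed quantity of the form $C^q$ used below.

**Step 1: Two reductions.** Replace $u_j$ by $u_j\mathbf 1\{\|u_j\|\le1\}$. Under the natural coupling, the hyperlinks used by the algorithm change with probability at most $3m_0n^{-\log n}\le1/n$. By (A.2), the expected squared change in the targets, measured by $\mathrm{Err}_Z$ and $\mathrm{Err}_\alpha$, is at most

$$
C\,\mathbb E\big[\|u\|^2\mathbf 1\{\|u\|>1\}\big]\le1/n .
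$$

We may therefore assume $u\in B_1$.

Next, $h(t)\le e^t$, so a light variable satisfies $\mathbb P\{h(\theta)>M\}\le2n^{-q^4/K^2}\le2n^{-q^3}$. Replacing $h$ by $\bar h$ in (1) therefore changes the sample with probability at most $1/n$. We work in this capped model. Cauchy–Schwarz also gives

$$
\|(h-\bar h)(\theta)\|_{L^2}\le1/n\qquad\text{for light }\theta. \tag{A.7}
$$

Below, $(u,w)$ is a fresh random effect with its virtual hyperlink. We write $\mathbb E_0$ for expectation over this pair, with the nodes and data fixed.

For a half $V$, let $N=|V|\ge n/3$, and let $X$ have rows $x_l^\top$, $l\in V$. Define

$$
\mathcal E_V=\{\|X\|^2\le MN\},\qquad\mathcal G=\bigcap_V\mathcal E_V\cap\{\max_i\|x_i\|\le D\}.
$$

A $1/2$-net of the sphere gives $\mathbb P(\mathcal E_V^c)\le5^d2^Ne^{-MN/(4L^2)}\le e^{-N}$. Jensen's inequality gives $\mathbb E\exp\{\|x\|^2/(dL^2)\}\le2$. A union bound now yields $\mathbb P(\mathcal G^c)\le1/n$.

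**Step 2: Variance of the moment estimates.** Condition on the nodes, batch 1, and the random effect of a new hyperlink $v$. Its size $|v|$ is a sum of independent Bernoulli variables with total mean at most $Mk$. Hence

$$
\mathbb E\exp\{|v|/(Mk)\}\le e^2. \tag{A.8}
$$

Each coordinate of either $y_V$ has the form $n^{-1}\sum_lb_lw_l$ with $|b_l|\le D$. Let $F$ be a product of $p\le q$ such coordinates, and expand it over $p$-tuples of nodes. A tuple with $j$ distinct nodes contributes to $F^\sharp$ only if all of them belong to the hyperlink. It then contributes at most $D^pn^{-p}M^{p-j}\rho^{-j}\le D^pk^{-j}$ in absolute value. There are at most $p^p$ patterns of equal indices, so

$$
|F^\sharp(v)|\le(qD)^q(1+|v|/k)^q .
$$

By (A.8),

$$
\mathbb E\,F^\sharp(v)^2\le e^3(qDM)^{2q}(2q)!\le D^{4q}. \tag{A.9}
$$

**Step 3: The spectral features retain the mean map.** Fix a half $V$. Put $H=(\bar h\{\theta_l(u)\})_{l\in V}$ and $S=\mathbb E_0HH^\top$. Then $\operatorname{tr}S\le nM^2$. Conditional on the nodes, $\|\mathbb E\widehat S-S\|\le M^2$.

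For independent centered symmetric matrices $W_j$ of order at most $n$, Tropp (2016, Theorem I) gives

$$
\mathbb E\Big\|\sum_jW_j\Big\|\le C\sqrt{\log n}\,\Big\|\sum_j\mathbb EW_j^2\Big\|^{1/2}+C\log n\,\big(\mathbb E\max_j\|W_j\|^2\big)^{1/2}.
$$

Apply this to the centered versions of $Y_j=v_jv_j^\top-\operatorname{diag}(v_j)$, with $v_j$ restricted to $V$. The matrix $Y_j^2$ has nonnegative entries and row sums $v_{jl}(|v_j|-1)^2$. Hence $\|\mathbb EY_j^2\|\le2M\rho(Mk)^2$. Also $\|Y_j\|\le|v_j|$, whose maximum is controlled by (A.8). It follows that

$$
\mathbb E\|\widehat S-S\|\le M^2+Cn\sqrt{\frac{M^3\log n}{m_0\rho}}+\frac{CnM\log n\log m_0}{m_0\rho}\le\frac{2nM^2}D .
$$

Let $\Pi=UU^\top$. Since $\lambda_{D+1}(S)\le nM^2/D$, Weyl's inequality gives, conditional on the nodes,

$$
\mathbb E\|(I-\Pi)S(I-\Pi)\|\le\lambda_{D+1}(S)+2\mathbb E\|\widehat S-S\|\le5nM^2/D. \tag{A.10}
$$

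Let $P$ be the coordinate projection with $U^\circ=PU$. It removes at most $n/D$ coordinates, because $\|U\|_F^2=D$. Define

$$
T=\sqrt n\,N^{-1}X^\top U,\qquad\widetilde\mu=Ty_V(w)=N^{-1}X^\top\Pi Pw_V .
$$

On $\mathcal E_V$, we have $\|T\|\le\sqrt{3M}$ and $\|\widetilde\mu\|\le M^{3/2}$. With $\bar\mu(u)=\mathbb E_{x,a}\{x\,\bar h(a+x^\top u)\}$, decompose

$$
\begin{aligned}
\widetilde\mu-\mu(u)={}&\frac{X^\top\Pi(P-I)w_V}N+\frac{X^\top\Pi(w_V-H)}N+\frac{X^\top(\Pi-I)H}N\\
&+\Big\{\frac{X^\top H}N-\bar\mu(u)\Big\}+\{\bar\mu(u)-\mu(u)\}.
\end{aligned}
$$

We bound the second moments of the five terms on $\mathcal E_V$, where $\|X\|_F^2\le dMN$.

- The first is at most $3M^3/D$, since $P$ removes at most $n/D$ coordinates.
- The second is at most $dM^3/N$, since the conditional covariance of $w_V$ is at most $M^2I$.
- The third is at most $15dM^3/D$, by (A.10).
- The fourth is at most $CdM^2/N$, since the nodes are independent of each other and of $u$.
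- The fifth is at most $C/n^2$, by (A.7).

Since $N\ge D$, we obtain

$$
\mathbb E\big[\mathbf 1_{\mathcal E_V}\|\widetilde\mu-\mu(u)\|^2\big]\le CdM^3/D\le CM^{3-5q}. \tag{A.11}
$$

**Step 4: A feasible polynomial has small loss.** Define

$$
\ell(t,\theta)=\Phi(t)-\Phi(\theta)-\bar h(\theta)(t-\theta),\qquad\ell_+(t,\theta)=\ell(t,\theta)+\frac{\{\phi(\theta)-\bar h(\theta)\}^2}{\sqrt\delta}.
$$

Since $\Phi''\ge\sqrt\delta$, Young's inequality gives

$$
\ell_+(t,\theta)\ge\tfrac14\sqrt\delta\,(t-\theta)^2. \tag{A.12}
$$

For $i\notin V$, consider $\theta_i^*(w)=a_i+x_i^\top\Psi\{Ty_V(w)\}$. For fixed $u\in B_1$, put

$$
R_u(p)=\mathbb E_{x,a}\,\ell\{a+x^\top\Psi(p),\,a+x^\top u\}.
$$

This is a polynomial in $p$ of degree at most $q$. If $\Xi(u)=\mathbb E\Phi(a+x^\top u)$, then

$$
R_u(p)=\Xi\{\Psi(p)\}-\Xi(u)-\bar\mu(u)^\top\{\Psi(p)-u\}.
$$

Both $\nabla\Xi=\mu_\delta$ and $\bar\mu$ are bounded by $C$ on $B_2$. Lemma 3.2 therefore gives $|R_u\{\mu(u)\}|\le C\delta$. Together with (A.3), it also shows that $\Psi$ and $R_u$ are bounded by $C$ on $\mu(0)+B_\lambda$.

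Apply (A.1) along real lines through $\mu(0)$, and then along $\zeta\mapsto\operatorname{Re}p+\zeta\operatorname{Im}p$. For all $p\in\mathbb C^d$, this gives

$$
\|\Psi(p)\|\le C^r(1+\|p\|)^r,\qquad|R_u(p)|\le C^q(1+\|p\|)^q. \tag{A.13}
$$

By Cauchy's estimate, $R_u$ is $M^{2q}$-Lipschitz on the real ball of radius $M^{3/2}$.

The pair $(x_i,a_i)$ is independent of $(u,\widetilde\mu,\mathbf 1_{\mathcal E_V})$, because the spectral features use only nodes in $V$. Thus (A.11), Lemma 3.1, and (A.7) give

$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal E_V}\ell_+\{\theta_i^*(w),\theta_i(u)\}\big]
&\le\mathbb E\big[\mathbf 1_{\mathcal E_V}R_u(\widetilde\mu)\big]+4\delta^{3/2}\\
&\le C\delta+CM^{(3-q)/2}\le C\delta .
\end{aligned}\tag{A.14}
$$

On $\mathcal G$, the polynomial $\theta_i^*$ is feasible in step 3 of the algorithm. Indeed, $\|Ty\|\le\sqrt{3MD}\le D$ on the complex unit torus. By (A.13), $|a_i+x_i^\top\Psi(Ty)|\le D^{2q}$ there. Parseval's identity bounds its coefficient norm by $D^{2q}$.

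**Step 5: Stochastic gradient descent attains this loss.** Condition on the nodes and batch 1. By (3), $G_j(\beta)$ is an unbiased gradient of the convex function

$$
\mathcal L_i(\beta)=\mathbb E_0\{\Phi(\beta^\top\psi_V)-w_i\,\beta^\top\psi_V\}.
$$

Given $u$, the variable $w_i$ is independent of $\psi_V$. Hence $\mathcal L_i(\beta)$ differs from $\mathbb E_0\ell_+\{\beta^\top\psi_V,\theta_i(u)\}$ by a constant.

The vector $\psi_V$ has at most $D^q$ entries, so feasible $\beta$ satisfy $\|\beta\|_1\le D^{3q}$. Lemma 3.1, applied to constants, gives $|\phi|\le4$ on $[-1,1]$. By (A.1), the coefficients of $\phi$ are at most $4\cdot3^q\le D$ in absolute value. Each coordinate of $\phi(\beta^\top\psi_V)\psi_V$ is therefore a polynomial in $y_V$ of degree at most $q$, with coefficient $\ell_1$ norm at most $D^{3q^2}$.

Also $(w_i\psi_V)^\sharp=(v_i/\rho)\psi_V^\sharp$. These two factors are conditionally independent, and the first has conditional second moment at most $M/\rho$. Thus (A.9) gives

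$$
\mathbb E\|G_j(\beta)\|^2\le2D^q\{D^{6q^2+4q}+MD^{4q}/\rho\}\le D^{7q^2}/\rho .
$$

Consider averaged projected stochastic gradient descent on a ball of radius $\Gamma$, with gradient second moments at most $G^2$ and step size $\Gamma/(G\sqrt{m_0})$. Its expected excess loss is at most $\Gamma G/\sqrt{m_0}$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1). Here that bound is at most $D^{2q-q^2/2}\le\delta$. Combining it with (A.12), (A.14), and $\ell_+\ge0$ yields

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,n^{-1}\|\widehat\theta(w)-\theta(u)\|^2\big]\le C\sqrt\delta. \tag{A.15}
$$

**Step 6: Factorization.** Let $\nu=\mathbb E_0\psi$ and $\Sigma=\operatorname{Cov}_0\psi$. Since $2r\le q$, (A.9) applies to every entry of $\psi$ and $\psi\psi^\top$. Projection onto the positive semidefinite cone does not increase the Frobenius error. Therefore, conditional on the nodes and the first two batches,

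$$
\mathbb E\|\widehat\nu-\nu\|^2+\mathbb E\|\widehat\Sigma-\Sigma\|_F\le D^{6q}/\sqrt{m_0}\le D^{-5q}. \tag{A.16}
$$

Put $\widehat G=\widehat B\widehat\Sigma\widehat B^\top$. The Eckart–Young theorem, applied to $\widehat G^{1/2}$, shows that $\widehat Z\widehat Z^\top$ is a nearest matrix of rank at most $d$ to $\widehat G$ in Bures distance. Hence

$$
\sqrt n\,\mathrm{Err}_Z\le2\,\mathfrak b(\widehat G,ZZ^\top)\le2\|\widehat B(\widehat\Sigma^{1/2}-\Sigma^{1/2})\|_F+2\,\mathfrak b(\operatorname{Cov}_0\widehat\theta,\operatorname{Cov}_0\theta),
$$

where we used $\operatorname{Cov}_0\theta=ZZ^\top$. Since $\mathbb E_0\theta=\alpha$, we also have

$$
\sqrt n\,\mathrm{Err}_\alpha\le\|\widehat B(\widehat\nu-\nu)\|+\|\mathbb E_0\widehat\theta-\mathbb E_0\theta\| .
$$

Now $\|\widehat B\|_F^2\le nD^{4q}$, and $\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|^2\le\|\widehat\Sigma-\Sigma\|$ (Bhatia, 1997, Theorem X.1.1). By (A.2), (A.15), and (A.16),

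$$
\mathbb E\big[\mathbf 1_{\mathcal G}(\mathrm{Err}_Z+\mathrm{Err}_\alpha)^2\big]\le C\sqrt\delta .
$$

Markov's inequality and Step 1 bound the failure probability in the original model by $C\sqrt\delta/\varepsilon^2+3/n$. This is at most $\varepsilon$ when $c_L$ is small.

**Step 7: Computation.** Stack both feature vectors as $y=n^{-1}\sum_lb_lw_l$, with $b_l\in\mathbb R^{2D}$. As formal power series in $t$, with $\gamma$ a multi-index,

$$
\sum_\gamma\frac{t^\gamma}{\gamma!}(y^\gamma)^\sharp(v)=\prod_{l:\,v_l=1}\left\{1+\frac{\exp(Mt^\top b_l/n)-1}{M\rho}\right\}.
$$

Truncating at degree $q$ computes all required monomial estimates in $nD^{O(q)}$ operations per hyperlink. The gradients for all nodes cost the same order. Including the spectral steps, the total is at most $n^3D^{9q^2}\le n^3(d\omega_n)^\kappa$. ∎

## B Proofs of the Lower Bounds

Both proofs use the following two-point argument. Suppose the joint laws of the nodes and data under two models have total variation distance at most $1/4$. Suppose also that, with probability $1-o(1)$, their embeddings are at distance at least $2\varepsilon$ in the sense of $\mathrm{Err}_Z$. Then the two probabilities of $\{\mathrm{Err}_Z\ge\varepsilon\}$ sum to at least $3/4-o(1)$, so one of them is eventually at least $1/3$.

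### B.1 Proof of Theorem 4.1

Take $u=s\xi$, where $\xi$ is uniform on the unit sphere and $s\in[1/2,1]$ is independent of $\xi$. The inclusion probability is $\frac\rho2\{1+\tanh(sx_i^\top\xi/2)\}$. Expand in orthonormal Hermite polynomials:

$$
\tanh(sg/2)=\sum_{l\ge1}c_l(s)H_l(g),\qquad\sum_lc_l(s)^2\le1 .
$$

With $\varphi$ the standard normal density,

$$
c_l(s)=s^{-1}\int\tanh(t/2)H_l(t/s)\varphi(t/s)\,dt .
$$

This extends holomorphically to $|\arg s|<\pi/4$. Thus each $c_l$ is bounded and real analytic on $(0,\infty)$.

Let $\mathcal V$ be the span of $1$ and all products $c_{l_1}\cdots c_{l_p}$ with $l_1+\cdots+l_p<6J$. It is finite-dimensional. No element of $\mathcal V$ equals $s^2$ on $[1/2,1]$, since analytic continuation would then make $s^2$ bounded on $(0,\infty)$.

By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[1/2,1]$ annihilates $\mathcal V$ but not $s^2$. It has total mass zero, so we can scale it to be $\pi_0-\pi_1$ for probability measures $\pi_0,\pi_1$. These do not depend on $d$. Use them as the two laws of $s$.

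Let $\Lambda_b$ be the likelihood ratio of one hyperlink under $\pi_b$, given the nodes, relative to independent Bernoulli$(\rho/2)$ entries. Take expectation over the nodes and this reference law. Independence of the nodes and Mehler's formula give

$$
\mathbb E(\Lambda_0-\Lambda_1)^2=\mathbb E\,G(\xi^\top\xi'),
$$

where $\xi'$ is an independent copy of $\xi$ and

$$
G(t)=\iint\Big\{1+\frac\rho{2-\rho}\sum_{l\ge1}c_l(s)c_l(s')t^l\Big\}^n\,d\nu(s)\,d\nu(s').
$$

The function $G$ is analytic in the unit disc and bounded there by $4(1+1/n)^n\le4e$. Its Taylor coefficients of order below $6J$ vanish by the choice of $\nu$. The Schwarz lemma gives $|G(t)|\le4e|t|^{6J}$.

Since $\mathbb E(\xi^\top\xi')^{6J}\le(6J/d)^{3J}$, the expected total variation distance for one hyperlink is at most $2(6J/d)^{3J/2}$. For $m\le d^J$ hyperlinks, the distance between the joint laws is at most $m$ times this quantity, and tends to zero.

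Finally, $z_i=\sigma_bx_i/\sqrt d$ under $\pi_b$, where $\sigma_b^2=\int s^2d\pi_b$ and $\sigma_0\ne\sigma_1$. Comparing Frobenius norms shows that the embeddings are at distance at least $|\sigma_0-\sigma_1|/2$ with probability tending to one. Take $\varepsilon_J=|\sigma_0-\sigma_1|/4$. ∎

### B.2 Proof of Theorem 4.2

Constants in this proof are absolute. Put

$$
s=\min\{\lfloor d/(8ek)\rfloor,\lfloor(2\rho)^{-1/2}\rfloor\}.
$$

For small $c$ and large $n$, we have $s\ge3$. Also $\rho\le c/\log^2n$.

**Matching moments.** Define

$$
F(t)=\prod_{j=1}^s(1-t/j^2),\qquad G(t)=(1-t/2)(1-t/3)(1-t/5)F(t).
$$

Let $\nu$ put signed mass $1/G'(\lambda)$ at each zero $\lambda$ of $G$. These zeros are simple and lie in $[1,s^2]$. Summing the residues of $t^l/G(t)$ gives

$$
\int\lambda^l\,d\nu=0,\qquad0\le l\le s. \tag{B.1}
$$

Direct calculation gives

$$
|F'(j^2)|=\frac{(s-j)!\,(s+j)!}{2j^2(s!)^2}\ge\frac1{2j^2},
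$$

so $|\nu|(\{j^2\})\le Cj^{-4}$. The products $|F(2)|$, $|F(3)|$, and $|F(5)|$ are bounded away from zero uniformly in $s$. Consequently,

$$
\int\lambda^{5/4}\,d|\nu|\le C. \tag{B.2}
$$

Partial fractions give $1/G(-t)=-\int(t+\lambda)^{-1}d\nu(\lambda)$. Integrating over $t\ge0$ and using (B.1) with $l=0$ yields

$$
\int\log\lambda\,d\nu=\int_0^\infty\frac{dt}{G(-t)}\ge\frac1{G(-1)}\ge\frac{5\pi}{12\sinh\pi}>\frac19 .
$$

**Separating the embeddings.** Let $\vartheta(\lambda)=h^{-1}(\lambda)=\log\lambda-\log(1-\rho\lambda)$. Since $\rho s^2\le1/2$, on $[1,s^2]$ we have

$$
0\le\vartheta(\lambda)\le\log(2\lambda),\qquad|\vartheta(\lambda)-\log\lambda|\le2\rho\lambda .
$$

By (B.2), $\int\vartheta\,d\nu\ge1/10$ for large $n$.

Write $\nu=\nu_+-\nu_-$; these two measures have equal mass. Choose a constant $\gamma>0$ with $\gamma\nu_+(\mathbb R)\le1/2$ for every $s$. For $\lambda_0\in\{1,2\}$, set

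$$
\pi_\pm=\gamma\nu_\pm+\{1-\gamma\nu_+(\mathbb R)\}\delta_{\lambda_0}.
$$

Let $\eta_\pm$ and $\sigma_\pm^2$ be the mean and variance of $\vartheta(\lambda)$ under $\pi_\pm$. Then $\eta_+-\eta_-\ge\gamma/10$, and

$$
\sigma_+^2-\sigma_-^2=\gamma\int\vartheta^2d\nu-(\eta_+-\eta_-)(\eta_++\eta_-).
$$

Changing $\lambda_0$ from 1 to 2 changes only the last factor, and changes it by at least $\log2$. For one of the two choices, $|\sigma_+^2-\sigma_-^2|\ge\gamma\log2/20$. The variances are bounded by (B.2), so $|\sigma_+-\sigma_-|$ is bounded below by a positive constant.

Draw $\lambda_1,\ldots,\lambda_d$ independently from $\pi_\pm$, and put

$$
u=\frac{(\vartheta(\lambda_1),\ldots,\vartheta(\lambda_d))^\top}{R\sqrt d}.
$$

We have $\mathbb E\vartheta^4\le C$ and $\vartheta^2\le9\log^2d$. For a large constant $R$, it follows that $\mathbb E\|u\|^4\le1$. Bernstein's inequality and $d\ge\log^3n$ give

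$$
\mathbb P(\|u\|>1)\le\exp(-c'd/\log^2d)\le n^{-\log n}.
$$

Thus Assumption 2.2 holds. A node in community $b$ has $z_i=\sigma_\pm\mathbf e_b$ and $\alpha_i=\eta_\pm$, both bounded by $R$. The two embeddings are at distance $|\sigma_+-\sigma_-|$, which is at least $2c$ for small $c$.

**Indistinguishability.** Since $n/d\ge\log^2n$, every community has at most $2n/d$ nodes with probability $1-o(1)$. Condition on such an assignment. The incidence vector of a community of size $N$ has mass function

$$
Q_\pm(v)=\int\prod_{i=1}^N\{(1-v_i)+\rho\lambda(2v_i-1)\}\,d\pi_\pm(\lambda).
$$

As a function of $v$, the coefficient of $(\rho\lambda)^l$ has $\ell_1$ norm at most $2^l\binom Nl$. By (B.1),

$$
\operatorname{TV}(Q_+,Q_-)\le\sum_{l>s}\binom Nl(2\rho s^2)^l\le\sum_{l>s}(4eks/d)^l\le2^{-s}.
$$

Communities and hyperlinks are independent, so the conditional distance for the whole sample is at most $md\,2^{-s}$.

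If $d<8\sqrt{nk}$, then $s=\lfloor d/(8ek)\rfloor$. For small $c$, the conditions $d/k\ge1/c$ and $md\le e^{cd/k}$ give $md\,2^{-s}\le1/5$.

If $d\ge8\sqrt{nk}$, then $N\le\frac14\sqrt{n/k}\le s$. In this case (B.1) gives $Q_+=Q_-$, so the conditional distance is zero for every $m$.

In both cases the two-point argument completes the proof. ∎
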